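\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{alg}[thm]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\cyc}{cyc}

\begin{document}

\title{Drawing neural codes with pseudocircles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The neural code of a population of place cells lists the zones of an Euler diagram, and one would like to recover a diagram from this list. We solve this problem for pseudocircles, that is, for simple closed curves in general position in the plane, any two of which meet at most twice. This covers every code of circular place fields in general position. We characterize the codes of pseudocircles, show that they are distinguished from one another by the elements of degree at most four in the canonical form of the neural ideal, and recognize and draw them in time $O(n^5)$, where $n$ is the number of neurons. The drawing is well-formed whenever some drawing with pseudocircles is. Its curves need not be convex: unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm draws all codes of circles with convex polygons.
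\end{abstract}

\maketitle

\section{Introduction}

O'Keefe and Dostrovsky \cite{OD} observed that certain neurons in the hippocampus are active only while an animal occupies a particular part of its environment. These neurons are called \emph{place cells}, and the regions in which they fire are their \emph{place fields}. If the place fields are $U_1,\dots,U_n\subset\R^2$, then each point $x$ of the plane produces a \emph{codeword} in $\{0,1\}^n$, whose $i$th letter is $1$ exactly when $x\in U_i$. The set $\C$ of all these codewords is the \emph{neural code} of the fields.

Gross, Obatake, and Youngs \cite{GOY} asked how to go back: given only $\C$, how can one draw place fields that produce it? Their approach was to recognize algebraically the \emph{inductively pierced} codes, which are built one curve at a time and to which the drawing method of Stapleton \emph{et al.}\ \cite{SZHR} is suited. Their conjectured description of these codes was proved by Curry, Jeffs, Youngs, and Zhao \cite{CJYZ}. A code is inductively pierced exactly when the canonical form of its neural ideal has degree two and its general relationship graph is chordal. The same paper determines which of these codes can be drawn with circles in general position.

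This description also shows how special piercings are. A ring of four overlapping disks is not inductively pierced, and neither are three disks that overlap in pairs but have no common point. Beyond piercings, codes on a line can be reconstructed efficiently \cite{RZ}. In the plane, convex realizability is decidable \cite{BJ} but NP-hard \cite{KLR}, and the method of Flower and Howse \cite{FH} for well-formed diagrams searches among the subgraphs of a dual graph. We know of no earlier polynomial-time method that, given an arbitrary code of circles in general position, finds simple closed curves in general position with that code.

We give such a method, and we determine exactly the class of codes on which it succeeds. The only property of circles that we use is that two of them meet at most twice. Call a code \emph{pseudocircular} if it comes from simple closed curves in general position with this property.

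\begin{thm}\label{thm:main}
There is an algorithm that takes a code $\C$ on $n$ neurons, decides in time $O(n^5)$ whether $\C$ is pseudocircular, and if so draws a pseudocircular diagram whose code is exactly $\C$. If $\C$ has a well-formed pseudocircular diagram, then the diagram drawn is well-formed.
\end{thm}

There is no hypothesis on the canonical form or the general relationship graph, and zones may be disconnected. The curves drawn are polygons that need not be convex. This cannot be helped, since convex realizability in the plane remains NP-hard for pseudocircular codes (Proposition \ref{prop:convex}).

The proof has three steps. First, the part of the canonical form of degree at most four tells us which fields contain each crossing point. Second, what remains unknown is the order of the crossing points along each curve. Each consistent choice of orders produces a diagram on a closed surface, and we need that surface to be a sphere. Third, the genus of the surface is a constant plus a sum of nonnegative terms, one for each codeword, and for pseudocircles on a sphere every term vanishes. The problem thus becomes a family of linked graph planarity problems, which an algorithm of Bl\"asius, Fink, and Rutter \cite{BFR} solves.

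Two results about pseudocircles are related to ours. Ortner \cite{Ort} characterizes realizability on the sphere when the orders along the curves are given. Fukuda and Handa \cite{FuH} characterize the tope graphs of oriented matroids of rank three, which concerns the case in which the curves behave like great circles.

Section \ref{sec:defs} fixes notation. Section \ref{sec:cross} recovers the crossing points from the neural ideal. Section \ref{sec:wf} treats well-formed diagrams, for which the criterion is elementary, and Section \ref{sec:general} treats the general case and proves Theorem \ref{thm:main}. Section \ref{sec:limits} contains the hardness results, and Section \ref{sec:concl} works through a code on nine neurons.

\section{Definitions and Notation}\label{sec:defs}

As in \cite{GOY}, the stimulus space is all of $\R^2$, every code contains the all-zeros word, and every neuron fires in some codeword.

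\subsection{Euler diagrams and pseudocircles}

A \emph{diagram} is a family of simple closed curves $\lambda_1,\dots,\lambda_n$ in $\R^2$ in \emph{general position}: two curves have finitely many common points and cross at each of them, and no point is on three curves. After a homeomorphism we may take the curves to be polygons. The field $U_i$ is the bounded component of $\R^2\setminus\lambda_i$. We add a point at infinity, so that both \emph{sides} of each curve are open disks in a sphere. A diagram is \emph{pseudocircular} if any two of its curves have at most two common points.

The \emph{word} of a point is the element of $\{0,1,*\}^n$ whose $i$th letter is $1$ in $U_i$, is $*$ on $\lambda_i$, and is $0$ elsewhere. A \emph{filling} of a word is obtained by replacing each star by $0$ or $1$. The crossing points cut the curves into \emph{arcs}, and the curves cut the sphere into \emph{faces}. The word is constant on each arc and each face, and the code of the diagram is the set of words of its faces. The \emph{zone} of a codeword $z$ is the union of the faces with word $z$. A diagram is \emph{well-formed} if each zone is a single face.

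\subsection{The canonical form and the general relationship graph}

A \emph{pattern} on $S\subseteq[n]$ is an element $v\in\{0,1\}^S$. It \emph{occurs} in $\C$ if it is the restriction of a codeword. Its \emph{pseudo-monomial} is
\[
\rho_v=\prod_{v_i=1}x_i\prod_{v_j=0}(1-x_j)\in\mathbb F_2[x_1,\dots,x_n].
\]
The \emph{neural ideal} $J_\C$ is generated by the $\rho_v$ with $v\in\{0,1\}^n\setminus\C$. Its \emph{canonical form} $CF(J_\C)$ consists of the pseudo-monomials in $J_\C$ that are minimal under divisibility. A pattern $v$ fails to occur if and only if $\rho_v\in J_\C$ \cite[Lemma 4.2]{CIVY}. Hence the elements of $CF(J_\C)$ of degree at most $r$ determine which patterns on at most $r$ neurons occur.

The \emph{general relationship graph} $G(\C)$ of \cite{GOY} has vertex set $[n]$, and $ab$ is an edge when all four patterns on $\{a,b\}$ occur. We write $e$ for its number of edges. For any graph $H$, we write $v(H)$ and $k(H)$ for its numbers of vertices and components.

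In a pseudocircular diagram of $\C$, the curves $\lambda_a$ and $\lambda_b$ meet twice if $ab$ is an edge and are disjoint otherwise. By Euler's formula, the number of faces is
\begin{equation}\label{eq:faces}
2e+k(G(\C))+1\ \le\ n^2-n+2 .
\end{equation}
In particular, either all pseudocircular diagrams of $\C$ are well-formed or none is.

\subsection{Synchronized planarity}

Let $H$ be a multigraph with $m$ edges and no loops or isolated vertices. A \emph{rotation system} assigns to each vertex a cyclic permutation of its edges. It embeds each component of $H$ in a closed oriented surface. If these embeddings have $f$ faces in all and their genera sum to $\gamma$, then
\begin{equation}\label{eq:euler}
v(H)-m+f=2k(H)-2\gamma .
\end{equation}

In an instance of \emph{synchronized planarity}, the vertices of $H$ are divided into \emph{P-vertices} and \emph{Q-vertices}. Each Q-vertex has a reference rotation, and the Q-vertices are partitioned into \emph{classes}. Certain disjoint pairs of P-vertices, called \emph{pipes}, come with a bijection between their edges. A \emph{valid embedding} is a rotation system with $\gamma=0$ such that
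\begin{enumerate}
\item in each class, either all vertices have their reference rotations or all have the inverses of them, and
\item the rotations at the two ends of each pipe are inverse under the bijection.
\end{enumerate}

\begin{thm}[Bl\"asius, Fink, and Rutter \cite{BFR}]\label{thm:bfr}
One can decide in time $O(m^2)$ whether a valid embedding exists, and find one if it does.
\end{thm}

Polynomial-time solvability of an equivalent problem is due to Fulek and T\'oth \cite{FT}. An implementation that returns the embedding is described in \cite{FR}.

\section{The Neural Ideal and Crossing Points}\label{sec:cross}

A code records only the faces of a diagram. We show here that, for pseudocircles, it also determines the words of the crossing points.

\begin{defn}\label{def:cross}
Let $ab$ be an edge of $G(\C)$. A pattern on a subset of $[n]\setminus\{a,b\}$ is \emph{full} if it occurs in $\C$ together with each of the four patterns on $\{a,b\}$. Two words $X,X'$, possibly equal, with stars exactly at $a$ and $b$ are \emph{crossing words} for $ab$ if the following hold.
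\begin{enumerate}
\item For each $c\notin\{a,b\}$, the set of full patterns on $\{c\}$ is $\{X_c,X'_c\}$.
\item If $c_0$ is the first position in which $X$ and $X'$ differ, and $c$ is any other such position, then the restrictions of $X$ and $X'$ to $\{c_0,c\}$ are full, but some pattern on $\{c_0,c\}$ is not.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:cross}
An edge $ab$ has at most one unordered pair of crossing words. The pair can be found, or shown not to exist, in time $O(n|\C|)$. In any pseudocircular diagram of $\C$, the words of the two points of $\lambda_a\cap\lambda_b$ are crossing words for $ab$.
\end{lemma}

\begin{proof}
Condition (1) determines the positions in which $X$ and $X'$ differ, and their letters elsewhere. The four patterns on $\{c_0,c\}$ form two complementary pairs, and (2) says that $X$ and $X'$ restrict to the only pair whose members are both full. This proves uniqueness. Each $c$ requires a bounded number of passes through $\C$.

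Now let $X,X'$ be the words of the two crossing points in a pseudocircular diagram. The four faces around a crossing point show that every restriction of $X$ or $X'$ to positions other than $a,b$ is full. Suppose that a side of $\lambda_c$ contains neither crossing point. Each of $\lambda_a,\lambda_b$ meets this open disk in at most one chord, and the chords are disjoint. They cut the disk into at most three parts, so the corresponding pattern on $\{c\}$ is not full. This proves (1). If all patterns on $\{c_0,c\}$ were full, the four curves $\lambda_a,\lambda_b,\lambda_{c_0},\lambda_c$ would have at least $16$ faces, whereas \eqref{eq:faces} allows $14$. This proves (2).
\end{proof}

The canonical form of a code of circles can have elements of any degree, since a disk can be covered irredundantly by many others. Those of degree more than four turn out to be unnecessary for recovering the code.

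\begin{thm}\label{thm:four}
Two pseudocircular codes on $n$ neurons are equal if their canonical forms have the same elements of degree at most four. A pseudocircular code can be computed from these elements in time polynomial in $n$. The number four cannot be replaced by three.
\end{thm}

\begin{proof}
The graph $G(\C)$ and Definition \ref{def:cross} involve only patterns on at most four neurons. So the given elements determine, in polynomial time, the words of all crossing points. If $a$ is isolated in $G(\C)$, then the word is constant along $\lambda_a$. Its letter at $c\ne a$ is $1$ exactly when $U_a\subset U_c$, that is, when $x_a(1-x_c)\in J_\C$. Every face has on its boundary either a crossing point or a curve without crossings. Therefore $\C$ is the set of fillings of the words just found.

For the last statement, take four great circles in general position and put the point at infinity in a face. All patterns on three neurons occur, so the canonical form has no element of degree at most three. The code omits exactly two words. They are complementary and neither is $0000$, so some permutation of the neurons changes the code.
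\end{proof}

Thus a pseudocircular code can be recovered from any sample of its codewords in which all of its patterns on at most four neurons occur.

\section{Well-formed Pseudocircular Codes}\label{sec:wf}

From here until Section \ref{sec:alg}, we assume that $n\geq2$ and that $G(\C)$ is connected.

Suppose that every edge of $G(\C)$ has crossing words. For each edge $ab$ we introduce two formal \emph{crossings}, one carrying each of the two words. The word of a crossing $p$ describes a square face of the cube $[0,1]^n$, with the stars as free coordinates. Let $Q_p$ be a copy of this square. We call its four vertices \emph{corners} and its four edges \emph{darts}. The words of the corners are the fillings of the word of $p$. We write $(p,a,\varepsilon)$ for the dart on which $x_a$ is free and $x_b=\varepsilon$, and we call it an \emph{$a$-dart}. Its word has a single star, at $a$.

For each neuron $a$, define a multigraph $\Gamma_a$. Its vertices are the words of the $a$-darts. Each crossing $p$ with a star at $a$ is an edge, whose two half-edges are $(p,a,0)$ and $(p,a,1)$, each attached to its own word. There are no loops.

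\begin{defn}
The code $\C$ is \emph{traceable} if every edge of $G(\C)$ has crossing words, $\C$ is the set of fillings of these words, and every $\Gamma_a$ has a closed Euler tour.
\end{defn}

\begin{thm}\label{thm:wf}
Let $n\ge2$ and let $G(\C)$ be connected, with $e$ edges. Then $\C$ has a well-formed pseudocircular diagram if and only if $\C$ is traceable and $|\C|=2e+2$.
\end{thm}

The proof rests on a construction that we will use again in the general case. Let $\C$ be traceable, and let $T=(T_a)$ be a choice of an Euler tour in each $\Gamma_a$. Whenever $T_a$ enters a vertex by one dart and leaves by another, the two darts have the same word, so they are copies of the same edge of $[0,1]^n$. Glue them by the identity. Each dart is glued to exactly one other, so the squares form a closed surface $S(T)$, on which $x_1,\dots,x_n$ are continuous functions.

The set $\lambda_a=\{x_a=1/2\}$ consists of one midline in each square with a star at $a$, joined in the order $T_a$. It is a simple closed curve. Since $G(\C)$ is connected, so is $S(T)$. The curves cut $S(T)$ into open disks, one around each vertex of the square complex. We again call these disks faces, and the word of a face is the word of its vertex. There are $2e$ squares and $4e$ edges, so if $f(T)$ is the number of faces, then
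\begin{equation}\label{eq:chi}
\chi(S(T))=f(T)-2e .
\end{equation}

\begin{lemma}\label{lem:surface}
If $\C$ is traceable and $S(T)$ is a sphere, then the curves $\lambda_a$ give a pseudocircular diagram of $\C$. Conversely, if $\C$ is pseudocircular, then $\C$ is traceable and each of its pseudocircular diagrams arises in this way, up to homeomorphism.
\end{lemma}

\begin{proof}
Suppose that $S(T)$ is a sphere. The curves meet only at the centers of the squares, where exactly two of them cross, and each pair crosses twice or not at all. The sides of $\lambda_a$ are $\{x_a>1/2\}$ and $\{x_a<1/2\}$. Put the point at infinity in a face with word $0\cdots0$. Then $U_a=\{x_a>1/2\}$, and the code is the set of words of corners, which is $\C$.

Conversely, take a pseudocircular diagram of $\C$. By Lemma \ref{lem:cross} we may identify its crossing points with the formal crossings. The union of the curves is a connected $4$-regular plane graph. Every face is incident with a crossing point, so $\C$ is the set of fillings of the crossing words. The dual graph divides the sphere into quadrilaterals, one around each crossing point $p$, and the words of the four faces at $p$ identify this quadrilateral with $Q_p$. Each arc of $\lambda_a$ joins two $a$-darts with the same word. Following $\lambda_a$ therefore gives an Euler tour $T_a$ of $\Gamma_a$, and the quadrilaterals are glued as in $S(T)$.
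\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wf}]
Necessity follows from Lemma \ref{lem:surface} and \eqref{eq:faces}. For sufficiency, choose the tours arbitrarily. Every codeword is the word of a face of $S(T)$, so $f(T)\ge|\C|=2e+2$. By \eqref{eq:chi}, $\chi(S(T))\ge2$. Hence $S(T)$ is a sphere and $f(T)=|\C|$. The resulting diagram has one face for each codeword.
\end{proof}

\begin{ex}
Let $\C$ consist of the $18$ cliques, including the empty one, of the wheel with rim $1,2,3,4$ and hub $5$. The graph $G(\C)$ is this wheel. It is not chordal, so $\C$ is not inductively pierced. The crossing words for $12$ are ${*}{*}000$ and ${*}{*}001$, those for $15$ are ${*}100{*}$ and ${*}001{*}$, and the others follow by symmetry. The graphs $\Gamma_1,\dots,\Gamma_4$ are $6$-cycles and $\Gamma_5$ is an $8$-cycle. Since $18=2\cdot8+2$, there is a well-formed diagram. In it, $\lambda_1$ meets the other curves in the order $2,5,2,4,5,4$, and $\lambda_5$ meets them in the order $2,1,3,2,4,3,1,4$.
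\end{ex}

\section{Pseudocircular Codes and Synchronized Planarity}\label{sec:general}

When zones may be disconnected, the genus of $S(T)$ depends on the tours, of which there may be exponentially many. Throughout Sections \ref{sec:gaps} and \ref{sec:H}, the code $\C$ is traceable.

\subsection{Gaps and orientations}\label{sec:gaps}

We count two parallel edges as a cycle.

\begin{lemma}\label{lem:cactus}
Every edge of $\Gamma_a$ lies on exactly one cycle.
\end{lemma}

\begin{proof}
Since $\Gamma_a$ has an Euler tour, every edge lies on a cycle. If some edge were on two cycles, there would be two distinct vertices joined by three edge-disjoint paths. These vertices differ in some position $b$, so each path contains an edge along which the $b$th letter changes. Only two edges do so, namely the two crossings of $ab$.
\end{proof}

A \emph{gap} at a vertex $Y$ of $\Gamma_a$ is a pair of darts at $Y$ that belong to the same cycle. The gaps partition the darts, so there are $4e$ gaps in all. We will use the following observation.
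\begin{equation}\label{eq:return}
\text{\parbox{0.8\textwidth}{An Euler tour that leaves $Y$ by one dart of a gap first returns to $Y$ by the other dart of that gap.}}
\end{equation}
Indeed, the part of the tour in between is a closed trail, hence an edge-disjoint union of cycles, and it uses only two darts at $Y$. In a diagram, a gap therefore corresponds to the stretch of $\lambda_a$ between two consecutive arcs with word $Y$.

To \emph{orient} a crossing $p$ with stars at $a$ and $b$ is to choose $s\in\{0,1\}$ and to call $(p,a,s)$ and $(p,b,1-s)$ \emph{heads} and the other two darts \emph{tails}. This directs the edge $p$ in both $\Gamma_a$ and $\Gamma_b$. An orientation $o$ of all crossings is \emph{coherent} if each gap consists of one head and one tail.

Join two crossings when some gap has a dart in each, and call the resulting connected components \emph{pieces}. In a coherent orientation, each crossing determines the orientation of every crossing joined to it. So a graph search finds a coherent orientation if there is one. All others are obtained from it by reversing an arbitrary set of pieces.

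An \emph{ordering} is a permutation $\sigma$ of the gaps that permutes the gaps at each vertex of each $\Gamma_a$ in a single cycle.

\begin{lemma}\label{lem:tours}
Let $o$ be a coherent orientation and $\sigma$ an ordering. The rule that the head of each gap $g$ is followed by the tail of $\sigma(g)$ defines an Euler tour of every $\Gamma_a$. The tours of every pseudocircular diagram of $\C$ are of this form.
\end{lemma}

\begin{proof}
The rule divides the edges of $\Gamma_a$ into closed trails. Each trail is a union of cycles, so if it contains one dart of a gap $g$, it contains both. It then contains a dart of $\sigma(g)$, and hence all darts at that vertex. Since $\Gamma_a$ is connected, there is only one trail.

Given a diagram, traverse every curve counterclockwise, and call a dart a head if the tour enters a vertex by it. Then $(p,a,1)$ is a head exactly when $\lambda_a$ enters $U_b$ at $p$. At each crossing point exactly one of the two curves enters the field of the other, so we have oriented the crossings. By \eqref{eq:return} the orientation is coherent, and we take for $\sigma$ the order in which the tours use the gaps at each vertex.
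\end{proof}

We write $S(o,\sigma)$ for the surface defined by these tours.

\subsection{The genus of a zone}\label{sec:H}

Fix a coherent orientation $o$ and an ordering $\sigma$. For $z\in\C$, let $A_z$ be the set of gaps whose word has $z$ as a filling. Each gap lies in two of these sets. Let $g\in A_z$ have its star at $a$. If $z_a=1$, call the tail of $g$ its \emph{first} dart and the head its \emph{last} dart, and put $\sigma_z(g)=\sigma(g)$. If $z_a=0$, exchange the two names and put $\sigma_z(g)=\sigma^{-1}(g)$. In both cases the last dart of $g$ is glued to the first dart of $\sigma_z(g)$.

Each dart of a gap in $A_z$ contains one corner with word $z$. Such a corner of $Q_p$ lies on $(p,a,z_b)$ and on $(p,b,z_a)$. If $p$ is oriented by $s$, the former is a last dart exactly when $z_a+z_b\not\equiv s\pmod 2$, and the latter exactly when $z_a+z_b\equiv s\pmod 2$. So each corner with word $z$ lies on one first dart and one last dart. We may therefore define a permutation $\tau_z$ of $A_z$ by setting $\tau_z(g)=g'$ when the first dart of $g$ and the last dart of $g'$ share a corner with word $z$.

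Label each corner with word $z$ by the gap whose last dart it lies on. Crossing that dart leads from the corner $g$ to the corner $\tau_z\sigma_z(g)$. Writing $\cyc$ for the number of cycles of a permutation, we conclude that
\begin{equation}\label{eq:cyc}
S(o,\sigma)\text{ has exactly }\cyc(\tau_z\sigma_z)\text{ faces with word }z.
\end{equation}

The permutation $\tau_z$ does not depend on $\sigma$. Each of its cycles lies in one piece. Reversing $o$ on that piece exchanges first and last darts, and so replaces the cycle by its inverse. As sets, then, the cycles of $\sigma_z$ and of $\tau_z$ depend only on $\C$.

\begin{defn}\label{def:H}
Let $H_z$ be the bipartite multigraph with a P-vertex for each cycle of $\sigma_z$, a Q-vertex for each cycle of $\tau_z$, and an edge for each $g\in A_z$, joining the two cycles that contain $g$. Let $H(\C)$ be the disjoint union of the $H_z$ for $z\in\C$. It has $8e$ edges. We make it an instance of synchronized planarity as follows.
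\begin{enumerate}
\item The reference rotations are the cycles of the $\tau_z$ for one fixed coherent orientation. The Q-vertices of each piece form a class.
\item The gaps at a vertex $Y$ of $\Gamma_a$ form a P-vertex of $H_z$ for each of the two fillings $z$ of $Y$. These two P-vertices form a pipe, with the identity on gaps as bijection.
\end{enumerate}
Finally, put $\chi(\C)=6e-v(H(\C))+2k(H(\C))$.
\end{defn}

We can now state the characterization.

\begin{thm}\label{thm:char}
Let $\C$ be any code with $n\ge2$ and $G(\C)$ connected. Then $\C$ is pseudocircular if and only if
\begin{enumerate}[(i)]
\item $\C$ is traceable and has a coherent orientation,
\item $\chi(\C)=2$, and
\item $H(\C)$ has a valid embedding.
\end{enumerate}
In that case every valid embedding gives a pseudocircular diagram of $\C$, and all such diagrams arise in this way up to homeomorphism. In each of them, the zone of $z$ has exactly $|A_z|-v(H_z)+2k(H_z)$ faces.
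\end{thm}

A pair $(o,\sigma)$ gives $H_z$ a rotation system, with $\sigma_z$ at the P-vertices and $\tau_z$ at the Q-vertices. Let $\gamma_z$ be the sum of the genera of its components. Facial walks alternate between P-vertices and Q-vertices, so they correspond to the cycles of $\tau_z\sigma_z$. By \eqref{eq:euler},
\begin{equation}\label{eq:local}
\cyc(\tau_z\sigma_z)=|A_z|-v(H_z)+2k(H_z)-2\gamma_z .
\end{equation}
Summing over $z$ and using \eqref{eq:chi} and \eqref{eq:cyc}, we obtain
\begin{equation}\label{eq:global}
\chi(S(o,\sigma))=\chi(\C)-2\sum_{z\in\C}\gamma_z .
\end{equation}

This formula alone would allow a sphere with $\chi(\C)>2$ and some $\gamma_z>0$, and we would then have to minimize a sum of genera. The next lemma rules this out. It is a version, keeping track of rotations, of the planarity behind the linear bound of Kedem \emph{et al.}\ on the boundary of a union of pseudodisks \cite{KLPS}. The parity step at the end is that of Buzaglo, Pinchasi, and Rote \cite{BPR}.

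\begin{lemma}\label{lem:key}
If $S=S(o,\sigma)$ is a sphere, then $\gamma_z=0$ for every $z\in\C$.
\end{lemma}

\begin{proof}
Let $R\subset S$ be the union of the closures of the faces with word $z$. The faces on the two sides of an arc have different words, as do the four faces at a crossing point. So these closures are pairwise disjoint closed disks. For each curve $\lambda_a$ that meets $R$, let $D_a$ be the closure of the side of $\lambda_a$ that misses $R$.

Form a space $N$ from the disjoint union of $R$ and the disks $D_a$ by gluing each closed arc of $R\cap\lambda_a$ to its copy in $\partial D_a$. At a crossing point of $\lambda_a$ and $\lambda_b$ on $\partial R$, the three parts $D_a$, $R$, $D_b$ are glued in a row. Hence $N$ is a compact surface with boundary. The natural map $\pi\colon N\to S$ is injective on each part and is a local homeomorphism on the interior of $N$, so $N$ is orientable.

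\emph{The genera of the components of $N$ sum to $\gamma_z$.}
By \eqref{eq:return}, the unglued intervals of the circles $\partial D_a$ correspond to the gaps $g\in A_z$. The interval of $g$ runs between the crossing points of its first and last darts. At the former point it meets the interval of $\tau_z(g)$. Thus the boundary circles of $N$ correspond to the cycles of $\tau_z$. Cap each of them with a disk.

The resulting closed surface has a cell decomposition. Its vertices are the $|A_z|$ crossing points on $\partial R$. Its edges are the $|A_z|$ arcs of $\partial R$ and the $|A_z|$ intervals. Its $2$-cells are the $\cyc(\sigma_z)$ disks $D_a$, the $\cyc(\tau_z)$ caps, and the $\cyc(\tau_z\sigma_z)$ components of $R$. Its components correspond to the orbits of the group generated by $\sigma_z$ and $\tau_z$, that is, to the components of $H_z$. By \eqref{eq:local} its Euler characteristic is $2k(H_z)-2\gamma_z$, as claimed.

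\emph{Each component of $N$ has genus zero.}
Otherwise there are simple closed curves $\alpha,\beta$ in the interior of $N$ that meet in exactly one point and cross there. Neither is contractible, so neither lies in a single $D_a$. Perturb them so that their images cross each other and the curves $\lambda_i$ transversally, avoid the crossing points of the diagram, and have no common point on any $\lambda_i$. Two closed curves on a sphere cross an even number of times, so the set
\[
P=\{(x,y)\in\alpha\times\beta:\pi(x)=\pi(y)\}
\]
has even size. Exactly one of its elements has $x=y$. In $S$, the interior of $R$ misses every $D_a$. So each other element has $x\in D_a$ and $y\in D_b$ for some $a\ne b$.

Consider a component $\alpha'$ of $\alpha\cap D_a$ and a component $\beta'$ of $\beta\cap D_b$, viewed as paths in $S$. The ends of $\alpha'$ lie in the interiors of arcs of $R\cap\lambda_a$, so they belong to $\lambda_a\setminus D_b$. This set is connected, because $\lambda_a$ and $\lambda_b$ meet at most twice. Close up $\alpha'$ by a path in $\lambda_a\setminus D_b$, and likewise close up $\beta'$ by a path in $\lambda_b\setminus D_a$. The two closed curves lie in $D_a$ and $D_b$ respectively, so the added paths create no intersections. Hence $\alpha'$ and $\beta'$ cross an even number of times. Summing over all such pairs shows that $|P|$ is odd, a contradiction.
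\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Assume first that (i) holds. We claim that the valid embeddings of $H(\C)$ are exactly the rotation systems given by pairs $(o,\sigma)$ with all $\gamma_z=0$. Such a rotation system satisfies the conditions on classes and pipes by construction. Conversely, take a valid embedding. On the gaps at a vertex $Y$ of $\Gamma_a$, let $\sigma$ be the rotation at the end of their pipe that has $z_a=1$. The other end then carries $\sigma^{-1}$. Let $o$ be the fixed coherent orientation, reversed on each piece whose class does not carry the reference rotations. Then $(o,\sigma)$ gives the embedding, which proves the claim.

Now take any pseudocircular diagram of $\C$. By Lemmas \ref{lem:surface} and \ref{lem:tours}, condition (i) holds and the diagram comes from a sphere $S(o,\sigma)$. By Lemma \ref{lem:key}, all $\gamma_z$ vanish. So the diagram comes from a valid embedding, \eqref{eq:global} gives (ii), and \eqref{eq:cyc} and \eqref{eq:local} give the number of faces in each zone.

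Conversely, suppose that (i)--(iii) hold, and let $(o,\sigma)$ give a valid embedding. By \eqref{eq:global}, the connected closed surface $S(o,\sigma)$ has Euler characteristic $2$. It is a sphere, and Lemma \ref{lem:surface} applies.
\end{proof}

\begin{ex}\label{ex:graph}
For a graph $\Lambda$ on $[n]$, let $\C_\Lambda$ be the code whose supports are the empty set, the vertices, and the edges of $\Lambda$. Then $G(\C_\Lambda)=\Lambda$. Suppose that $\Lambda$ is connected and $n\geq 2$. Each $\Gamma_a$ consists of $2$-cycles through a common vertex, and (i) holds. The graph $H_{0\cdots0}$ is $\Lambda$ with each edge subdivided, and every other $H_z$ is a tree. In all there are $2n+8e$ vertices and $1+n+e$ components, so $\chi(\C_\Lambda)=2$. Thus $\C_\Lambda$ is pseudocircular exactly when $\Lambda$ is planar.
\end{ex}

\subsection{The drawing algorithm}\label{sec:alg}

We now allow $G(\C)$ to have several components $K_1,\dots,K_k$. Let $B_j$ be the set of $c\notin K_j$ such that $x_a(1-x_c)\in J_\C$ for some $a\in K_j$. Number the components so that $|B_1|\le\dots\le|B_k|$.

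\begin{alg}\label{alg:draw}
$\ $

\textbf{Input:} a code $\C$ on $n$ neurons.

\textbf{Output:} a pseudocircular diagram of $\C$, or rejection.

\smallskip
Step 0: Reject if $\C$ has more than $n^2-n+2$ codewords.

Step 1: For each $j$, find a diagram $d_j$ of the restriction of $\C$ to $K_j$. If $|K_j|=1$, take one curve. Otherwise test conditions (i)--(iii) of Theorem \ref{thm:char}, rejecting if one fails, and build $S(o,\sigma)$ from a valid embedding.

Step 2: Start with the empty diagram. For $j=1,\dots,k$, place a small copy of $d_j$ inside any face whose word has support $B_j$. Reject if there is no such face.

Step 3: Return the resulting diagram if its code is $\C$, and reject otherwise.
\end{alg}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Any diagram returned by Algorithm \ref{alg:draw} is a pseudocircular diagram of $\C$. Suppose conversely that $\C$ has such a diagram $d$. Step 0 does not reject, by \eqref{eq:faces}. Step 1 does not reject, since the curves of $d$ indexed by $K_j$ realize the restriction of $\C$ to $K_j$.

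In $d$, let $W_j$ be the union of the closures of the fields $U_a$ with $a\in K_j$. It is compact and connected. The union of the curves of $K_j$ is connected and misses all other curves, so $B_j=\{c:W_j\subset U_c\}$. If some $a\in K_j$ lies in $B_i$, then $W_i\subset U_a\subset W_j$, whence $B_j\subsetneq B_i$ and $j<i$. So for $i<j$ the curves of $K_i$ miss $W_j$, and also $B_j\subseteq K_1\cup\dots\cup K_{j-1}$. It follows that $W_j$ is a proper subset of one face of the diagram formed by $K_1,\dots,K_{j-1}$, and the word of this face has support $B_j$.

Adding the curves of $K_j$ in $d$ therefore keeps the supports of all earlier codewords, and adds the sets $B_j\cup Z$, where $Z$ runs through the supports of the codewords of $d_j$. Step 2 changes the code in the same way. By induction on $j$, Step 2 never rejects and produces the code $\C$. The assertion about well-formed diagrams follows from \eqref{eq:faces}.

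After Step 0 we have $|\C|=O(n^2)$ and $e=O(n^2)$. The graph $G(\C)$ and the sets $B_j$ take time $O(n^4)$. The crossing words take time $O(en|\C|)=O(n^5)$, by Lemma \ref{lem:cross}. There are $O(n^2)$ words of darts and corners, each of length $n$, so the graphs $\Gamma_a$ and $H_z$ can be built within the same bound. Theorem \ref{thm:bfr} takes time $O(e^2)$. The result is a plane graph of size $O(n^2)$, given combinatorially. After joining its components by auxiliary edges and subdividing, we draw it with straight edges on a grid of polynomial size \cite{FPP}.
\end{proof}

\section{Limits of Efficient Drawing}\label{sec:limits}

We first explain why the curves in Theorem \ref{thm:main} cannot be required to be convex. A \emph{simple pseudoline arrangement} is a family of arcs across a closed disk, any two meeting exactly once, at an interior crossing, and no three concurrent. It is \emph{stretchable} if a homeomorphism from the open disk to $\R^2$ takes the arcs to lines. Deciding stretchability is complete for the existential theory of the reals, $\exists\R$, and in particular is NP-hard \cite{Mn,Sh}. The reduction below replaces each pseudoline by two disjoint sets, an idea used in \cite{MM} for disk graphs and in \cite{KLR} for convex codes. What we add is that the code can be made pseudocircular.

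\begin{prop}\label{prop:convex}
From a simple pseudoline arrangement $L$ one can compute in polynomial time a pseudocircular code $\C_L$ for which the following are equivalent:
\begin{enumerate}[(a)]
\item $L$ is stretchable;
\item $\C_L$ is the code of circles in general position;
\item $\C_L$ is the code of open convex sets in $\R^2$.
\end{enumerate}
Hence deciding (b) or (c) is $\exists\R$-hard even for pseudocircular codes. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm draws every code of circles in general position by convex polygons with rational vertices.
\end{prop}

\begin{proof}
Let $L$ have $m\ge2$ pseudolines, drawn in one hemisphere. Thicken the $i$th to a thin strip bounded by arcs $i^+$ and $i^-$. In the other hemisphere draw a copy of the $2m$ lines spanned by the sides of a regular $2m$-gon. These also bound $m$ pairwise crossing strips. In both hemispheres the ends of the strips appear in a cyclic order of the form $1,\dots,m,1,\dots,m$, so we can join them along the equator. We obtain $2m$ closed curves, any two crossing at most once in each hemisphere. Put the point at infinity at the center of the polygon, which lies in all the strips, and let $\C_L$ be the code.

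Suppose that (a) holds, with lines $\langle u_i,x\rangle=t_i$ and unit normals $u_i$ pointing toward $i^+$. Fix a small $\delta>0$, and represent $i^\pm$ by the circle of radius $r$ with center $(t_i\pm(r+\delta))u_i$. Let $r\to\infty$, and consider two circles that belong to different strips. One of their crossing points tends to the crossing of the corresponding lines $\langle u_i,x\rangle=t_i\pm\delta$. It eventually has the same word as the crossing in the first hemisphere.

After scaling by $1/r$, the circles tend to the unit circles with centers $\pm u_i$. The unit circles with centers $u$ and $v$ meet at $0$ and at $u+v$. The point $u+v$ is strictly inside the circle with center $w\ne u,v$ if $w$ is on the short arc between $u$ and $v$, and strictly outside it otherwise. The same rule, applied to outer normals, gives the words of the crossings in the second hemisphere. The two families of normals have the same cyclic order up to reflection, since this order is determined by the ends of the strips. So for large $r$ the circles are in general position and have the same crossing words as our diagram. They therefore have the same code, and (b) holds.

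Clearly (b) implies (c). Suppose that (c) holds. The sets for $i^+$ and $i^-$ are disjoint, so a line separates them. Each cell of $L$ gives a codeword in which exactly one of $i^\pm$ fires for each $i$. Hence the sign vector of each cell of $L$ is that of a cell of the $m$ separating lines. Now $L$ has $1+m+\binom m2$ cells, and $m$ lines have this many only if they form a simple arrangement, and never more. The two arrangements thus have the same sign vectors. These determine a simple pseudoline arrangement up to homeomorphism \cite{OM}, so (a) holds.

Finally, an algorithm as in the last statement would decide (a). We would run it on $\C_L$ for the allotted time and check whether its output consists of convex polygons with code $\C_L$.
\end{proof}

The bound on the number of crossings cannot be dropped either, and the use of Theorem \ref{thm:bfr} reflects a real difficulty. A \emph{clustered graph} is a graph whose vertices are the leaves of a rooted tree. It is \emph{clustered planar} if it has a plane drawing together with disjoint closed curves, one for each non-root node and nested as in the tree, such that each curve encloses exactly the vertices at or below its node, and each edge crosses once the curves that separate its ends and misses the others. The complexity of this problem was open for about twenty-five years before \cite{FT}.

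\begin{prop}\label{prop:other}
Deciding whether a code has a diagram, with no bound on the number of crossings, is NP-hard. Clustered planarity reduces in polynomial time to recognizing pseudocircular codes.
\end{prop}

\begin{proof}
The code $\C_\Lambda$ of Example \ref{ex:graph} has a diagram exactly when $\Lambda$ is an intersection graph of curves. In one direction, take simple curves in general position and thicken them. In the other, choose a point in each nonempty $U_a\cap U_b$, and draw a curve in each field through its chosen points. Recognizing such graphs is NP-hard \cite{Kr}.

Given a clustered graph, take a neuron for each non-root node and for each edge. Let $Z_x$ be the set of non-root nodes on the path from a node $x$ to the root. The supports of our code are the sets $Z_x$, and the sets $Z_x\cup\{\eta\}$ for each edge $\eta$ and each node $x$ on the tree path between its ends. From a clustered planar drawing we get a pseudocircular diagram of this code by shortening the edges slightly and thickening them.

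Conversely, in a pseudocircular diagram of the code, the curves of the nodes are disjoint and nested as in the tree, and the fields $U_\eta$ of the edges are disjoint. For $\eta=uv$, the curves that meet $U_\eta$ are those of the nodes in exactly one of $Z_u,Z_v$, and they meet it in disjoint chords, one each. So $U_\eta$ contains a path from $U_u$ to $U_v$ that crosses each of these chords once. Cut these paths off at the curves of the leaves, and extend them disjointly inside each $U_u$ to a vertex $u$.
\end{proof}

\section{Conclusion: Drawing Place Fields Without Piercings}\label{sec:concl}

We set out to recover a diagram from a code without assuming that it can be built one piercing at a time. Our answers for pseudocircles are collected below.

\begin{thm}[Summary of results]
Let $\C$ be a code on $n$ neurons, and let $G(\C)$ have $e$ edges.
\begin{enumerate}
\item If $\C$ is pseudocircular, then no other pseudocircular code on $n$ neurons has the same canonical form in degrees at most four.
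\item If $n\ge2$ and $G(\C)$ is connected, then $\C$ has a well-formed pseudocircular diagram if and only if it is traceable and $|\C|=2e+2$.
\item If $n\ge2$ and $G(\C)$ is connected, then $\C$ is pseudocircular if and only if it is traceable, it has a coherent orientation, $\chi(\C)=2$, and $H(\C)$ has a valid embedding.
\item In time $O(n^5)$ one can draw a pseudocircular diagram of $\C$ or determine that there is none.
\end{enumerate}
\end{thm}

To illustrate the method, consider the following code on nine neurons, with each codeword written as its support:
\[
\begin{aligned}
\C=\{&\emptyset,\ 1,\ 2,\ 3,\ 4,\ 5,\ 12,\ 13,\ 14,\ 15,\ 6,\ 26,\ 36,\ 7,\ 47,\ 57,\\
&18,\ 128,\ 148,\ 19,\ 139,\ 159\}.
\end{aligned}
\]
The graph $G(\C)$ has the twelve edges $12$, $13$, $14$, $15$, $26$, $36$, $47$, $57$, $28$, $48$, $39$, $59$. The cycle $1,2,6,3$ has no chord, so $\C$ is not inductively pierced. Since $|\C|=22$ and $2e+2=26$, it has no well-formed pseudocircular diagram.

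The two crossing words of each edge coincide. The code is traceable, all cycles of the graphs $\Gamma_a$ have length two, and orienting the two crossings of each edge oppositely is coherent. The graphs $H_\emptyset$ and $H_{\{1\}}$ are subdivisions of the graphs with edges
\[
12,13,14,15,26,36,47,57\qquad\text{and}\qquad 12,13,14,15,28,48,39,59 .
\]
Each has three faces in any plane embedding. The other twenty graphs $H_z$ are trees, so $\chi(\C)=3+3+20-24=2$.

The only pipe with more than two edges joins the two copies of the vertex $1$. It records the cyclic order of the fields $2,3,4,5$ along $\lambda_1$. Planarity of $H_\emptyset$ forbids the pair $2,3$ to alternate with $4,5$, and planarity of $H_{\{1\}}$ forbids $2,4$ to alternate with $3,5$. Up to reversal, the one remaining order is $2,3,5,4$, and it gives a valid embedding. So $\C$ is pseudocircular. In each of its pseudocircular diagrams, the zones of $\emptyset$ and $\{1\}$ have three faces each, and all other zones are connected.

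We have used the code of the whole plane throughout. In an experiment, the fields may be cut off by the wall of an enclosure, and the code then need not tell whether a crossing point lies inside it. We do not know whether Theorem \ref{thm:main} extends to that setting.

\end{document}
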